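\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\def\md{\mathbf{d}}
\def\my{\mathbf{y}}
\def\mv{\mathbf{u}}
\def\mc{\mathbf{c}}
\def\E{\mathcal{E}}
\def\Q{\mathcal{Q}}
\def\e{\epsilon}
\def\Prob{\mathbb{P}}
\def\Ex{\mathbb{E}}
\DeclareMathOperator{\h}{h}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{The Price of Accurate Counts and Integrity Constraints in Differentially Private Sanitisation of Categorical Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Hamming error of a private sanitisation of $n$ categorical records when the output must also answer queries accurately or satisfy a constraint. For a fixed number $m+1$ of categories and fixed $\e>0$, $\delta<1$, we find, to first order in $n$, the exact trade-off between this error and the error on any family of $e^{o(n)}$ linear queries that includes the count of one category. Answering to within $o(n)$ multiplies the optimal error of Holohan, Leith and Mason by $2/(1+\sqrt{1-\rho^2})$, where $\rho=(e^\e-1)/(e^\e+m)$. For $\delta=0$ and an arbitrary public constraint, their error is still attainable on all valid databases at privacy level $\min\{2\e,\e+\ln5\}$, and $\ln 5$ cannot be replaced by a constant below $\ln2$. For fixed $m$, small $\e$ and large $n$, there are constraints under which every post-processed product sanitisation beats random guessing by only $O(\e^2)$ per row, while an exponential mechanism gains $\Omega(\e)$.
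\end{abstract}

\maketitle

\section{Introduction}

Statistical agencies have long protected survey respondents by altering their answers at random before publication. Users of the resulting tables expect three things. Most records should be unchanged, totals should be close to the true totals, and the table should obey the integrity rules that every genuine table obeys.

Differential privacy \cite{Dwo06} measures the protection that such a procedure gives. Holohan, Leith and Mason \cite{HLM} studied it for \emph{sanitised response mechanisms}, which publish a randomised database and evaluate every query directly on it. For $n$ rows and $m+1$ categories, they showed that the least maximal expected Hamming error of an $(\e,\delta)$-differentially private product sanitisation is
\begin{equation}\label{eq:hlm}
n(1-\delta)\,\frac{m}{e^\e+m}.
\end{equation}
They identified the optimal product sanitisation with the exponential mechanism for Hamming distance. They also observed that this mechanism saves the factor of two in $\e$ that appears in the general analysis of McSherry and Talwar \cite{MT07}.

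This result addresses the first of the three expectations. The optimal mechanism can miscount a category by as much as (\ref{eq:hlm}), which is linear in $n$, and it can output any database at all. Our aim is to determine how far it can be improved in these two respects, and at what cost.

Section~\ref{sc:counts} settles the question for counts, to first order in $n$. Theorem~\ref{th:lower} bounds the Hamming error of every private mechanism from below, in terms of its bias on a single count. Theorem~\ref{th:upper} attains the bound up to $o(n)$, for fixed $m$, $\e$ and $\delta$, while controlling any $e^{o(n)}$ linear queries at once. The trade-off has a closed form. With $\rho=(e^\e-1)/(e^\e+m)$, the counting error can be reduced to $\rho$ times (\ref{eq:hlm}) at no first-order cost, and no further. Reducing it to $o(n)$ multiplies the Hamming error by $2/(1+\sqrt{1-\rho^2})$.

In Section~\ref{sc:constr} we take $\delta=0$, confine the output to an arbitrary public set $A$ of valid databases, and measure the error on inputs from $A$. Theorem~\ref{th:exp} shows that the error formula of the exponential mechanism remains an upper bound for every $A$, provided that the base measure is chosen suitably. The price is the factor of two saved in \cite{HLM}. Corollary~\ref{cr:price} shows that other mechanisms need only add $\ln5$ to $\e$, and that no additive constant below $\ln 2$ suffices. Finally, Theorem~\ref{th:prod} shows that the equivalence of product and exponential mechanisms fails under constraints, even if the product sanitisation is followed by the best possible repair. Section~\ref{sc:conc} records what remains open.

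\subsection{Related work}

Privacy under Hamming distortion, without conditions on the output, was studied further by Wang, Ying and Zhang \cite{WYZ} and by Kalantari, Sankar and Sarwate \cite{KSS}. We claim no novelty for the unconstrained end of our trade-off.

Randomising rows with a matrix that fixes their distribution is known as invariant post-randomisation \cite{GKWW}. The closest work to Section~\ref{sc:counts} is that of Zamanlooy, Diaz and Asoodeh \cite{ZDA}. For a single record and a given public distribution, they found the $\e$-private invariant matrix whose smallest diagonal entry is largest. Our single-row lemma extends their bound on a diagonal entry, and gives their matrix when $m=1$ and no bias is allowed. Kohli and Laskowski \cite{KL} first estimate a distribution privately and then optimise a count mechanism that fixes it. We use a similar two-stage design. These papers optimise over a transition matrix for a given distribution. Our lower bound covers all mechanisms on $n$ rows, and we evaluate the worst case over databases for every permitted bias.

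Gong and Meng \cite{GM} and Dharangutte et al.\ \cite{DGGY} constructed mechanisms that respect invariants of the confidential data. In Section~\ref{sc:constr}, by contrast, the constraint is public and privacy is required between all neighbours.

Several of our tools are borrowed. The iteration in Theorem~\ref{th:upper} is private multiplicative weights \cite{HLMc}, used in the manner of multicalibration \cite{HKRR}. Theorem~\ref{th:exp} combines positive definiteness in the Hamming scheme \cite{Del} with a quadratic minimisation of the kind used for maximum diversity \cite{LM}. We also use posterior sampling as in \cite{BM}, matrix scaling \cite{Sin}, privacy amplification by sampling \cite{KLNRS} and soft covering \cite{Wyn}.

\section{Preliminaries}

\subsection{Database model}

Let $D=\{0,1,\dots,m\}$ with $m\ge1$, and put $q=m+1$. A database is a vector $\md\in D^n$. We write $\h$ for Hamming distance and call two databases neighbours if they are at distance one.

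Let $e_0,\dots,e_m$ be the unit vectors of a regular simplex in $\mathbb{R}^m$, and let $\chi(x,y)=\langle e_x,e_y\rangle$. Then $\sum_xe_x=0$, and $\chi(x,y)$ equals $1$ if $x=y$ and $-1/m$ otherwise. Hence
\begin{equation}\label{eq:chi}
\h(\md,\my)=\frac mq\sum_{i=1}^n\bigl(1-\chi(d_i,y_i)\bigr).
\end{equation}

\subsection{Query model}

A \emph{linear query} has the form $Q(\md)=\sum_i\varphi_i(d_i)$ with $\varphi_i:D\to[0,1]$. The count of a category within any prescribed set of rows is an example. We single out
\[
N(\md)=|\{i:d_i\ne0\}|,
\]
which is $n$ minus the count of category $0$.

\subsection{Response mechanism}

A mechanism is a family $\{X_\md\mid\md\in D^n\}$ of random elements of $D^n$. It answers a query $Q$ by $Q(X_\md)$. Its \emph{error}, and its \emph{query error} on a finite family $\Q$, are
\[
\E=\max_{\md}\Ex\h(X_\md,\md),\qquad
\E_\Q=\max_{\md}\Ex\max_{Q\in\Q}|Q(X_\md)-Q(\md)|.
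\]
A \emph{product sanitisation} passes each row independently through a stochastic matrix on $D$, called its \emph{parent}. We allow different rows to have different parents.

\subsection{Differential privacy}

\begin{definition}[Differential privacy]
A mechanism is $(\e,\delta)$-private if
\[
\Prob(X_\md\in S)\le e^\e\,\Prob(X_{\md'}\in S)+\delta
\]
for all neighbours $\md,\md'$ and all sets $S$. It is $\e$-private if this holds with $\delta=0$.
\end{definition}

Throughout, $\e>0$ and $0\le\delta<1$. A product sanitisation is $(\e,\delta)$-private exactly when its parents are. We use two further standard facts \cite{MT07,DR14}.
\begin{enumerate}
\item An $\eta$-private step, followed by a step that is $(\e',\delta)$-private for each outcome of the first, is $(\eta+\e',\delta)$-private.
\item Suppose that the scores $s_j(\md)$ change by at most $\Delta$ between neighbours, and that $\mu$ is a fixed probability vector. Choosing $j$ with probability proportional to $\mu(j)e^{\beta s_j(\md)}$ is $2\beta\Delta$-private. If $\mu$ is uniform on $J$ indices, the expected chosen score is at least $\max_js_j(\md)-(\ln J)/\beta$.
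\end{enumerate}

We write
\[
\lambda=e^\e,\quad b=\lambda-1,\quad L=\lambda+m,\quad r=r(\e)=\frac mL,\quad \rho=\rho(\e)=\frac bL,
\]
so that $r=(m/q)(1-\rho)$. \emph{Randomised response at level $\e$} is the product sanitisation whose parent has diagonal entries $\lambda/L$ and off-diagonal entries $1/L$. It has error $nr$, and each output row has $\Ex\chi=\rho$ against the input row.

\begin{example}[Five categories I]\label{eg:one}
Take $m=4$ and $e^\e=21$, so that $r=0.16$ and $\rho=0.8$. Randomised response changes $16\%$ of the rows on average. On the all-zero database it therefore reports $N=0.16n$ on average, although the true value is $0$.
\end{example}

\section{Sanitisation with accurate counts}\label{sc:counts}

\subsection{Trade-off curve}

The following function will turn out to be the least error per row compatible with a query error of $\alpha$ per row.

\begin{definition}[Trade-off curve]
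For $0\le\alpha\le r\rho$, let
\[
V(\alpha)=r\left[1+\frac1{\rho^2}\left(\sqrt{1-\frac{\rho\alpha}{r}}-\sqrt{1-\rho^2}\right)^2\right],
\]
and let $V(\alpha)=r$ for $\alpha\ge r\rho$. Put $V_\delta(\alpha)=(1-\delta)V\bigl(\alpha/(1-\delta)\bigr)$.
\end{definition}

The curve is continuous, and
\begin{equation}\label{eq:V0}
V(0)=\frac{2r}{1+\sqrt{1-\rho^2}}=\frac{4m}{\bigl(\sqrt q+\sqrt{q+2b}\bigr)^2}.
\end{equation}
Both the lower and the upper bound will lead to the function
\[
\Phi_\alpha(\tau)=r+(\tau-r)\left(1-L\,\frac{\tau+\alpha}{m+b\tau}\right),\qquad \tau>-m/b.
\]

\begin{lemma}\label{lm:phi}
If $0\le\alpha\le r\rho$, the maximum of $\Phi_\alpha$ is $V(\alpha)$. It is attained at a point of $[r,m/q]$.
\end{lemma}

\begin{proof}
Put $w=1+b\tau/m>0$, $w_0=1+\rho$ and $w_1=(1-\rho\alpha/r)/(1-\rho)$. Then $w_0\le w_1\le L/q$, and
\[
\tau-r=\frac mb(w-w_0),\qquad 1-L\,\frac{\tau+\alpha}{m+b\tau}=\frac{q(w_1-w)}{bw}.
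\]
Since $qm/b^2=r(1-\rho)/\rho^2$, we obtain
\[
\Phi_\alpha(\tau)=r+\frac{r(1-\rho)}{\rho^2}\left(w_0+w_1-w-\frac{w_0w_1}{w}\right).
\]
The bracket is largest at $w=\sqrt{w_0w_1}$, where it equals $(\sqrt{w_1}-\sqrt{w_0})^2$. This gives the value $V(\alpha)$. The maximiser lies in $[w_0,L/q]$, which corresponds to $\tau\in[r,m/q]$.
\end{proof}

\subsection{General response mechanism}

The hard databases have one common category and $m$ equally rare ones. For $0<\tau<1$, let $Z^\tau$ have independent rows, each equal to $0$ with probability $1-\tau$ and to each other category with probability $\tau/m$.

\begin{lemma}\label{lm:bayes}
Let $r\le\tau<1$ and $\alpha\ge0$. Let $Y$ be the output of an $(\e,\delta)$-private mechanism on the input $Z^\tau$. If $\Ex N(Y)\le(\tau+\alpha)n$, then
\[
\Ex\h(Y,Z^\tau)\ge n(1-\delta)\,\Phi_{\alpha/(1-\delta)}(\tau).
\]
\end{lemma}

\begin{proof}
Let $P_{xy}=\frac1n\sum_i\Prob(Y_i=y\mid Z^\tau_i=x)$. The rows of $Z^\tau$ are independent, so averaging the privacy inequality over the other rows gives $P_{xy}\ge(P_{yy}-\delta)/\lambda$ for $x\ne y$. Define the real number $a$ by
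\[
\frac1m\sum_{y\ne0}P_{yy}=\delta+(1-\delta)\lambda a.
\]
Summing over the columns $y\ne0$,
\begin{align*}
\frac{\Ex N(Y)}n&\ge\tau\bigl(\delta+(1-\delta)\lambda a\bigr)+\Bigl(1-\frac\tau m\Bigr)(1-\delta)ma\\
&=\delta\tau+(1-\delta)a(m+b\tau).
\end{align*}
The hypothesis therefore gives
\begin{equation}\label{eq:a}
a\le\frac{\tau+\alpha/(1-\delta)}{m+b\tau}.
\end{equation}
On the other hand,
\begin{align*}
\frac{\Ex\h(Y,Z^\tau)}n&=\frac\tau m\sum_{y\ne0}(1-P_{yy})+(1-\tau)\sum_{y\ne0}P_{0y}\\
&\ge(1-\delta)\bigl[\tau(1-\lambda a)+(1-\tau)ma\bigr]\\
&=(1-\delta)\bigl[r+(\tau-r)(1-La)\bigr].
\end{align*}
As $\tau\ge r$, we may substitute (\ref{eq:a}).
\end{proof}

\begin{theorem}[Lower bound]\label{th:lower}
Let $n\ge1$ and $\alpha\ge0$. If an $(\e,\delta)$-private mechanism satisfies $\Ex N(X_\md)\le N(\md)+\alpha n$ for every $\md$, then
\[
\E\ge nV_\delta(\alpha).
\]
\end{theorem}

\begin{proof}
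The hypothesis of Lemma~\ref{lm:bayes} holds for every $\tau\in[r,1)$, and $\E$ is at least the average error on $Z^\tau$. If $\alpha/(1-\delta)\le r\rho$, take the maximiser from Lemma~\ref{lm:phi}. Otherwise take $\tau=r$.
\end{proof}

\textbf{Remark:} The theorem assumes only a one-sided bound on the bias of one count. The mechanism may treat the rows jointly in any way.

\subsection{Parent mechanism}

We next show that no distribution of a single row is harder than those used above.

\begin{lemma}[Parent for a given distribution]\label{lm:parent}
For every probability vector $\theta$ on $D$ and every $\alpha\ge0$, there is an $(\e,\delta)$-private parent $P$ such that
\[
\tfrac12\|\theta P-\theta\|_1\le\alpha,\qquad \sum_x\theta_x(1-P_{xx})\le V_\delta(\alpha).
\]
\end{lemma}

\begin{proof}
If $P'$ is a solution for $\delta=0$ and bias $\alpha/(1-\delta)$, then $(1-\delta)P'+\delta I$ is a solution of the general problem. So assume $\delta=0$. We may also assume $\alpha\le r\rho$. Put $\gamma=\alpha/m$, so that $b\gamma\le\rho^2<1$.

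\emph{Construction.} Let
\[
g_y=\frac{\theta_y+\gamma}{1+b\theta_y}.
\]
By monotonicity and continuity, a unique $t\in(0,1/b)$ satisfies $bt+\sum_y\min\{t,g_y\}=1$. Define the non-negative numbers
\[
a_y=\min\{t,g_y\},\qquad u_x=b(t-a_x),\qquad c_y=(1+b\theta_y)(g_y-a_y).
\]
The equation for $t$ gives
\begin{equation}\label{eq:res}
\sum_yc_y=1+q\gamma-\sum_ya_y-b\sum_y\theta_ya_y=q\gamma+\sum_x\theta_xu_x.
\end{equation}
Let $v=c/\sum_yc_y$ if this sum is positive, and let $v=\theta$ otherwise. In both cases $v$ is a probability vector supported on $H=\{y:a_y=t\}$; in the second case this follows from (\ref{eq:res}). In particular $H\ne\emptyset$. Also by (\ref{eq:res}), $v_y\sum_x\theta_xu_x\le c_y$. Set
\[
P_{xy}=a_y+ba_y\mathbf 1[x=y]+u_xv_y.
\]

\emph{Privacy and bias.} Each row of $P$ sums to $\sum_ya_y+bt=1$. If $v_y>0$, then $u_y=0$ and $u_xv_y\le bt=ba_y$ for all $x$. Hence, for every $y$, we have $P_{yy}=\lambda a_y$ and all entries of column $y$ lie in $[a_y,\lambda a_y]$. So $P$ is $\e$-private. Moreover,
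\[
(\theta P)_y\le a_y(1+b\theta_y)+c_y=\theta_y+\gamma.
\]
At most $m$ entries of $\theta P-\theta$ are positive, so $\frac12\|\theta P-\theta\|_1\le m\gamma=\alpha$.

\emph{Error.} If $a_y<t$, then $a_y=g_y$, that is, $\theta_y=(a_y-\gamma)/(1-ba_y)$. Therefore
\[
\sum_y\theta_y(1-P_{yy})=1-\lambda t+\lambda\sum_yF(a_y),\qquad F(a)=\frac{(t-a)(a-\gamma)}{1-ba}.
\]
In the variable $z=1-ba>0$,
\[
b^2F=(1-bt)+(1-b\gamma)-z-\frac{(1-bt)(1-b\gamma)}z,
\]
so $F$ is concave. Remove one index of $H$, at which $F$ vanishes. The remaining $m$ values $a_y$ have mean $\bar a=(1-\lambda t)/m$. By Jensen's inequality the error is at most $m\bar a+\lambda mF(\bar a)$.

Put $\tau=m(\bar a-\gamma)/(1-b\bar a)$. Then
\[
m+b\tau=\frac{m(1-b\gamma)}{1-b\bar a}>0,\qquad \bar a=\frac{\tau+\alpha}{m+b\tau}.
\]
Since $\lambda(t-\bar a)=1-L\bar a$, the bound on the error equals
\[
m\bar a+\tau(1-L\bar a)=\Phi_\alpha(\tau).
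\]
This is at most $V(\alpha)$ by Lemma~\ref{lm:phi}.
\end{proof}

\begin{example}[Five categories II]
In the setting of Example~\ref{eg:one}, $V(0)=0.2$ and $r\rho=0.128$. The hardest distribution is $\theta=(0.6,0.1,0.1,0.1,0.1)$. For $\alpha=\delta=0$ the construction gives
\[
P=\frac1{30}\begin{pmatrix}26&1&1&1&1\\6&21&1&1&1\\6&1&21&1&1\\6&1&1&21&1\\6&1&1&1&21\end{pmatrix}.
\]
This matrix fixes $\theta$ and changes $20\%$ of the rows. By Theorem~\ref{th:lower}, every $\e$-private mechanism that reports $N$ without bias changes at least that proportion, on average, on some database.
\end{example}

\subsection{Optimal mechanism}

A database does not come with a distribution for each row. We spend a small part of the privacy budget on finding distributions that serve as well as the true rows for the queries at hand.

\begin{theorem}[Upper bound]\label{th:upper}
There is a constant $C=C(m,\e,\delta)$ with the following property. Let $\alpha\ge0$, let $\Q$ be a family of $K\ge1$ linear queries on $D^n$, and put $\eta=(\ln(2K)/n)^{1/4}$. Then some $(\e,\delta)$-private mechanism satisfies
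\[
\E\le n\bigl(V_\delta(\alpha)+C\eta\bigr),\qquad \E_\Q\le n(\alpha+C\eta).
\]
\end{theorem}

\begin{proof}
If $\eta\ge\min\{1,\e/2\}$, a constant mechanism suffices for large enough $C$. Otherwise let $T=\lceil\eta^{-2}\rceil\le2\eta^{-2}$, and let $V'$ be the value of $V_\delta(\alpha)$ at privacy level $\e'=\e-\eta$. The radicands in the definition of $V$ are at least $1-\rho^2$. So $V_\delta(\alpha)$ is Lipschitz in the privacy level on $[\e/2,\e]$, uniformly in $\alpha$, and $V'\le V_\delta(\alpha)+O(\eta)$.

\emph{The mechanism.} Start with the uniform distribution $\theta_i^1$ on $D$ for each row $i$. In round $t=1,\dots,T$, let $P_i^t$ be the $(\e',\delta)$-private parent that Lemma~\ref{lm:parent} constructs from $\theta_i^t$ and $\alpha$. Form $2K+1$ tests $f=(f_1,\dots,f_n)$. One is
\[
f_i(x)=1-P_i^t(x,x)-V',
\]
and each query $Q=\sum_i\varphi_i$ in $\Q$ contributes the two tests
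\[
f_i(x)=\pm\Bigl(\sum_yP_i^t(x,y)\varphi_i(y)-\varphi_i(x)\Bigr)-\alpha.
\]
Write $f(\md)=\sum_if_i(d_i)$. Choose a test $f^t$ with probability proportional to $\exp(\eta f(\md)/(4T))$, and update
\[
\theta_i^{t+1}(x)\propto\theta_i^t(x)\exp\bigl(\eta f_i^t(x)\bigr).
\]
After the last round, choose $t$ uniformly from $\{1,\dots,T\}$ and apply the product sanitisation with parents $P_1^t,\dots,P_n^t$.

\emph{Privacy.} Each $f_i$ takes values in an interval of length $2$. So each round is $(\eta/T)$-private, and the whole mechanism is $(\e,\delta)$-private by composition.

\emph{Accuracy.} By Lemma~\ref{lm:parent}, every test of round $t$ satisfies $\sum_x\theta_i^t(x)f_i(x)\le0$. By Hoeffding's lemma, the normalising sum in each update is at most $e^{\eta^2/2}$. Thus
\[
1\ge\theta_i^{T+1}(d_i)\ge\frac1q\exp\Bigl(\eta\sum_tf_i^t(d_i)-\frac{T\eta^2}2\Bigr).
\]
Taking logarithms and summing over $i$ gives $\frac1T\sum_tf^t(\md)\le n\eta(\ln q+\frac12)$.

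Let $M_t$ be the largest value of $f(\md)$ among the tests of round $t$. Then
\[
\Ex\bigl[M_t-f^t(\md)\bigr]\le\frac{4T}\eta\ln(2K+1)\le16n\eta,
\]
and so $\frac1T\sum_t\Ex M_t\le n\eta(\ln q+17)$.

Condition on the chosen tests and on $t$. The expected Hamming error is then at most $nV'+M_t$, and every query has bias at most $n\alpha+M_t$ in absolute value. Each $Q(X_\md)$ is a sum of $n$ independent variables in $[0,1]$. By Hoeffding's maximal inequality, the largest deviation of these $K$ sums from their means has expectation at most $\sqrt{n\ln(2K)/2}\le n\eta$. Averaging over the conditioning gives both bounds.
\end{proof}

\begin{corollary}[Exact trade-off]\label{cr:exact}
Fix $m$, $\e$, $\delta$ and $\alpha\ge0$. Let $\Q_n$ be families of linear queries that contain $N$ and satisfy $\ln|\Q_n|=o(n)$. Every sequence of $(\e,\delta)$-private mechanisms with $\E_{\Q_n}\le\alpha n+o(n)$ has $\E\ge nV_\delta(\alpha)-o(n)$. Some such sequence has $\E\le nV_\delta(\alpha)+o(n)$.
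\end{corollary}

\begin{proof}
Combine Theorems~\ref{th:lower} and~\ref{th:upper} with the continuity of $V_\delta$.
\end{proof}

\textbf{Discussion:} To first order, one accurate count costs as much as any subexponential number of accurate linear queries. The restriction on the size of the family is needed: the maximum of $|Q(\my)-Q(\md)|$ over all $2^{qn}$ queries with $\{0,1\}$-valued $\varphi_i$ is $\h(\my,\md)$ itself.

\section{Sanitisation under integrity constraints}\label{sc:constr}

From now on $\delta=0$, and $A\subseteq D^n$ is a non-empty public set of valid databases.

\begin{definition}[Constrained mechanism]
A mechanism is \emph{$A$-valued} if $X_\md\in A$ for all $\md\in D^n$. Its error on $A$ is
\[
\E_A=\max_{\md\in A}\Ex\h(X_\md,\md).
\]
Privacy is still required for all neighbours in $D^n$.
\end{definition}

If $\E_A=n(m/q)(1-\sigma)$, we call $\sigma$ the \emph{advantage} of the mechanism. Uniform guessing on $D^n$ has advantage $0$. For $A=D^n$, randomised response has advantage $\rho(\e)$, which is optimal by Theorem~\ref{th:lower} with $\alpha=1$.

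\subsection{Discrete exponential mechanism}

For a probability vector $\mu$ on $A$ and $k>0$, consider the mechanism
\begin{equation}\label{eq:exp}
\Prob(X_\md=\my)=C_\md^{-1}\mu(\my)e^{-k\h(\md,\my)},\qquad C_\md=\sum_{\my\in A}\mu(\my)e^{-k\h(\md,\my)}.
\end{equation}
It is $2k$-private. When $\mu$ is uniform on $D^n$, its error is $nr(k)$ \cite{HLM}. The same bound can be achieved on every set.

\begin{theorem}[Error under a constraint]\label{th:exp}
For every $A$ and every $k>0$, there is a probability vector $\mu$ on $A$ for which (\ref{eq:exp}) satisfies
\[
\E_A\le\frac{nm}{e^k+m}.
\]
\end{theorem}

\begin{proof}
Define the symmetric matrix
\[
G(\md,\my)=e^{-k\h(\md,\my)}\bigl(nr(k)-\h(\md,\my)\bigr).
\]
On $D\times D$, let $B(x,y)=e^{-k\mathbf 1[x\ne y]}$, which is positive semidefinite. Since $e^{-k}(1-r(k))=r(k)/m$,
\[
B(x,y)\bigl(r(k)-\mathbf 1[x\ne y]\bigr)=r(k)\chi(x,y).
\]
Hence
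\[
G(\md,\my)=r(k)\sum_i\chi(d_i,y_i)\prod_{j\ne i}B(d_j,y_j).
\]
This is a sum of tensor products of positive semidefinite matrices, so $G$ is positive semidefinite.

Let $\mu$ minimise $\mu^TG\mu$ among probability vectors on $A$. Moving $\mu$ towards the point mass at $\md\in A$ cannot decrease the objective. Therefore $(G\mu)(\md)\ge\mu^TG\mu\ge0$. Finally,
\[
(G\mu)(\md)=C_\md\bigl(nr(k)-\Ex\h(X_\md,\md)\bigr).\qedhere
\]
\end{proof}

\subsection{General response mechanism}

Theorem~\ref{th:exp} gives advantage at least $\rho(\e/2)$ at privacy level $\e$. This can be far below $\rho(\e)$ when $m$ and $\e$ are large. Two other mechanisms cover that range.

\begin{theorem}[Guaranteed advantage]\label{th:adv}
For every $A$ and every $\e>0$, some $A$-valued $\e$-private mechanism has advantage at least
\[
\max\bigl\{\rho(\e/2),\ \rho(\e)/4,\ \rho(\e)^2\bigr\}.
\]
Advantage at least $\rho(\e)^2$ can be achieved by post-processing randomised response at level $\e$.
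\end{theorem}

\begin{proof}
The first term comes from Theorem~\ref{th:exp}.

The $A$-valued $\e$-private mechanisms form a compact convex set, as do the $A$-valued post-processings of randomised response. The expected error at each input is linear in the mechanism. By the minimax theorem and (\ref{eq:chi}), advantage $\sigma$ follows once we show this: for every distribution $\pi$ on $A$, some mechanism in the class has $\Ex\chi(Z_i,Y_i)\ge\sigma$ for all $i$, where $Z\sim\pi$ is the input and $Y$ the output. By continuity we may assume that $\pi$ is positive on $A$.

\emph{Advantage $\rho^2$.} Let $U$ be the output of randomised response, and draw $Y$ from the posterior distribution of $Z$ given $U$. Given $U$, the databases $Z$ and $Y$ are independent and identically distributed. By the Cauchy--Schwarz inequality,
\[
\Ex\chi(Z_i,Y_i)=\Ex\bigl\|\Ex[e_{Z_i}\mid U]\bigr\|^2\ge\bigl(\Ex\langle e_{Z_i},e_{U_i}\rangle\bigr)^2=\rho^2.
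\]

\emph{Advantage $\rho/4$.} Suppose first that $m\le3$, and put $x=e^{\e/2}$. Then
\[
\frac{\rho(\e/2)}{\rho(\e)}=\frac{x^2+m}{(x+1)(x+m)}\ge\frac14,
\]
because $(m+1)x\le4x\le3x^2+3m$. So we may assume $m\ge4$.

We attach a secret bit to each row. On $D\times\{0,1\}$ define the positive semidefinite kernel
\[
\kappa\bigl((x,s),(y,s')\bigr)=1+m\rho\,ss'\chi(x,y).
\]
Its values lie in $[1-\rho,1+m\rho]$, and $(1+m\rho)/(1-\rho)=\lambda$. Let $\mathcal K$ be the $n$-fold tensor power of $\kappa$. Let $\hat\pi$ be the product of $\pi$ with the uniform distribution on $\{0,1\}^n$. There is a positive function $f$ on $\hat A=A\times\{0,1\}^n$ such that
\begin{equation}\label{eq:scale}
f(z)\sum_{z'\in\hat A}\mathcal K(z,z')f(z')=\hat\pi(z),\qquad z\in\hat A.
\end{equation}
Indeed, $\frac12f^T\mathcal Kf-\sum_z\hat\pi(z)\ln f(z)$ attains its minimum over positive $f$, and (\ref{eq:scale}) is the stationarity condition.

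On input $\md\in D^n$, the mechanism draws $\mathbf s\in\{0,1\}^n$ uniformly. It then draws $z'=(\my,\mathbf s')\in\hat A$ with probability proportional to $\mathcal K((\md,\mathbf s),z')f(z')$, and releases $\my$.

To check privacy, fix a row $i$ and the data and bits of all other rows. Let $R$ be the law of $z'$ when $s_i=0$, which does not depend on $d_i$. Let $R_x$ be its law when $s_i=1$ and $d_i=x$. The ratio $R_x/R$ is a value of $\kappa$ divided by an average of such values, so it lies in $[1/\lambda,\lambda]$. Hence, for all $x,x'\in D$,
\[
\frac{R+R_x}{R+R_{x'}}\le\frac{1+\lambda}{1+1/\lambda}=\lambda.
\]
Averaging over the other bits shows that the mechanism is $\e$-private.

To check accuracy, let $z=(Z,\mathbf s)$. By (\ref{eq:scale}), the pair $(z,z')$ has law $f(z)\mathcal K(z,z')f(z')$. So $(z_i,z_i')$ has law $M(u,u')\kappa(u,u')$, where
\[
M(u,u')=\sum_{z_i=u,\ z_i'=u'}f(z)f(z')\prod_{j\ne i}\kappa(z_j,z_j').
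\]
The matrix $M$ is non-zero, entrywise non-negative and positive semidefinite. Write $[g]=\sum_{u,u'}M(u,u')g(u,u')$, where $u=(x,s)$ and $u'=(y,s')$. Then $[g]\ge0$ for every positive semidefinite $g$. In particular $[\chi]\ge0$ and $\omega:=m\rho[ss'\chi]\ge0$.

The law has total mass $1$ and gives $s=1$ probability $1/2$. Thus $[1]=1-\omega>0$ and $[s]=\frac12-\omega$. The Cauchy--Schwarz inequality for $M$ gives
\[
[ss']\ge\frac{(\frac12-\omega)^2}{1-\omega}\ge\frac14-\frac{3\omega}4.
\]
Since $m\chi^2=1+(m-1)\chi$, we conclude that
\begin{align*}
\Ex\chi(Z_i,Y_i)&=[\chi]+m\rho[ss'\chi^2]\\
&=[\chi]+\rho[ss']+\Bigl(1-\frac1m\Bigr)\omega\\
&\ge\frac\rho4+\Bigl(1-\frac1m-\frac34\Bigr)\omega\ \ge\ \frac\rho4.\qedhere
\end{align*}
\end{proof}

We can now express the cost of a constraint as an increase in the privacy level.

\begin{corollary}[Price of a constraint]\label{cr:price}
Fix $m$ and $\e$. Call $\e'>0$ \emph{adequate} if, for every $n$ and every $A$, some $A$-valued $\e'$-private mechanism has $\E_A\le nm/(e^\e+m)$.
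\begin{enumerate}
\item The level $\min\{2\e,\ \ln(5e^\e-4)\}$ is adequate.
\item Every adequate $\e'$ satisfies $e^{\e'}\ge1+2L-2\sqrt{qL}$. In particular, $\e'\ge\e+\ln2-o(1)$ as $\e\to\infty$ with $m$ fixed.
\end{enumerate}
\end{corollary}

\begin{proof}
The level $2\e$ is adequate by Theorem~\ref{th:exp}. If $e^{\e'}-1=5b$, then $\rho(\e')=5\rho/(1+4\rho)$. For $\rho\le1/16$ this is at least $4\rho$. For $1/16\le\rho<1$ its square is at least $\rho$, because $25\rho-(1+4\rho)^2=(16\rho-1)(1-\rho)$. In either case Theorem~\ref{th:adv} gives advantage at least $\rho$.

For the second part, let $\Phi'$ and $V'$ denote $\Phi$ and $V$ at level $\e'$. Let $\tau$ maximise $\Phi'_0$, and take
\[
A=\{\md:|N(\md)-\tau n|\le n^{2/3}\}.
\]
Every $A$-valued $\e'$-private mechanism meets the hypothesis of Lemma~\ref{lm:bayes} with $\alpha=n^{-1/3}$. By Hoeffding's inequality, $\Prob(Z^\tau\notin A)\le2\exp(-2n^{1/3})$. Hence
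\[
\E_A/n\ge\Phi'_\alpha(\tau)-o(1)=V'(0)-o(1).
\]
So adequacy forces $V'(0)\le m/L$. By (\ref{eq:V0}), this says $\sqrt{q+2(e^{\e'}-1)}\ge2\sqrt L-\sqrt q$. Squaring gives the claim.
\end{proof}

\textbf{Remark:} Suppose instead that the privacy level is held fixed. The same arguments show that the worst constraint multiplies the error $nr$ by a factor between $2/(1+\sqrt{1-\rho^2})$ and $1+\rho$. Both bounds tend to $2$ as $\e\to\infty$ with $m$ fixed.

\subsection{Product sanitisation}

A natural way to meet a constraint is to sanitise row by row and then repair the result. Our last theorem shows that this can be much worse than the exponential mechanism.

\begin{theorem}[Limit of repair]\label{th:prod}
Fix $m$ and $\e$, and put $k=\ln(1+m(e^\e-1))$. There are sets $A_n\subseteq D^n$ such that every $\e$-private product sanitisation, followed by any randomised map into $A_n$, has advantage at most $\rho(k)^2+o(1)$. The parents and the map may depend on $A_n$.
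\end{theorem}

\begin{proof}
In this proof $r$ and $\rho$ stand for $r(k)$ and $\rho(k)$.

\emph{Reduction to randomised response.} The parent of randomised response at level $k$ is $W=\rho I+(1-\rho)J/q$, where $J$ is the all-ones matrix. Here $(1-\rho)/q=1/(1+me^\e)$. For an $\e$-private parent $P$,
\[
(W^{-1}P)_{xy}=\frac1\rho\Bigl(P_{xy}-\frac1{1+me^\e}\sum_{x'}P_{x'y}\Bigr)\ge0,
\]
and the rows of $W^{-1}P$ sum to $1$. So $P$ is a post-processing of $W$. It therefore suffices to consider maps applied to the output $U$ of randomised response at level $k$. Its transition probabilities are
\[
W_n(\md,\mv)=(1-r)^ne^{-k\h(\md,\mv)}.
\]

\emph{A random constraint.} Put $\Delta=n^{2/3}$, $w=(1-r)^ne^{-krn}$ and $M=\lceil q^nwe^{2k\Delta}\rceil$. Note that $q^nw\ge1$, since $-\ln w$ is the entropy of $W_n(\md,\cdot)$. Draw $\mc_1,\dots,\mc_M$ independently and uniformly from $D^n$, and let $A_n$ be the set of these words. Let the input $Z$ be the word with a uniformly chosen index. Until the last paragraph, expectations include the choice of the words.

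We first show that no valid database is much closer to $U$ than $Z$ is. The columns of $W_n$ sum to $1$, so a Hamming ball of radius $rn-3\Delta$ has at most $e^{-3k\Delta}/w$ points. The other $M-1$ words are uniform and independent of $U$. The probability that one of them lies in this ball around $U$ is therefore at most $2e^{-k\Delta}$. By Hoeffding's inequality, $Z$ lies in it with probability $o(1)$. Using (\ref{eq:chi}),
\begin{equation}\label{eq:near}
\Ex\max_{\my\in A_n}\sum_i\chi(y_i,U_i)\le n\rho+o(n).
\end{equation}

We next show that knowing the words does not help to estimate a row. Let
\[
\xi_i=\Ex[e_{Z_i}\mid U,\mc_1,\dots,\mc_M]-\rho e_{U_i}.
\]
By Bayes' rule, $\Ex\|\xi_i\|=\sum_\mv\Ex\|T(\mv)\|$, where
\[
T(\mv)=\frac1M\sum_{j=1}^MW_n(\mc_j,\mv)\bigl(e_{c_{j,i}}-\rho e_{u_i}\bigr).
\]
We have $\Ex T(\mv)=0$, because $\sum_xW_{xy}e_x=\rho e_y$. Write $T=T'+T''$, where $T''$ collects the terms with $\h(\mc_j,\mv)<rn-\Delta$. By Hoeffding's inequality,
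\[
\sum_\mv\Ex\|T''(\mv)\|\le2\exp(-2n^{1/3}).
\]
In $T'$ we have $W_n\le we^{k\Delta}$, and $\Ex W_n(\mc_j,\mv)=q^{-n}$. By independence,
\[
\Ex\|T'(\mv)-\Ex T'(\mv)\|^2\le\frac{4we^{k\Delta}q^{-n}}M\le4q^{-2n}e^{-k\Delta}.
\]
Since $T=(T'-\Ex T')+(T''-\Ex T'')$, it follows that
\begin{equation}\label{eq:soft}
\Ex\|\xi_i\|\le2e^{-k\Delta/2}+4\exp(-2n^{1/3})=o(1).
\end{equation}

By (\ref{eq:near}) and (\ref{eq:soft}), we can fix the words so that
\[
\rho\,\Ex\max_{\my\in A_n}\sum_i\chi(y_i,U_i)+\sum_i\Ex\|\xi_i\|\le n\rho^2+o(n).
\]
If $Y\in A_n$ is any randomised function of $U$, then
\[
\Ex\sum_i\chi(Z_i,Y_i)=\Ex\sum_i\langle\rho e_{U_i}+\xi_i,\ e_{Y_i}\rangle\le n\rho^2+o(n).
\]
The theorem now follows from (\ref{eq:chi}), as $\E_{A_n}$ is at least the average error on $Z$.
\end{proof}

\textbf{Discussion:} For binary data $k=\e$. Theorems~\ref{th:adv} and~\ref{th:prod} then show that the best advantage of sanitisation followed by repair, under the worst constraint, tends to exactly $\tanh^2(\e/2)$. The exponential mechanism of Theorem~\ref{th:exp} always has advantage at least $\tanh(\e/4)$. At $\e=0.1$ these values are about $0.0025$ and $0.025$. For any fixed $m$ and $\e\to0$, we have $\rho(k)^2\le(e^\e-1)^2=O(\e^2)$, whereas $\rho(\e/2)\sim\e/(2q)$.

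\section{Conclusion}\label{sc:conc}

For fixed $m$, $\e$ and $\delta$, the curve $V_\delta$ gives the first-order cost in Hamming error of answering subexponentially many linear queries, one of them the count of a category, directly on a sanitised database. Under pure privacy, an arbitrary public constraint can be met with the unconstrained error by doubling $\e$ or by adding $\ln5$ to it. For small $\e$ and large $n$, product sanitisation followed by repair can lose almost all of the available advantage.

We have not determined the exact error under the worst constraint. The best additive constant in Corollary~\ref{cr:price} lies between $\ln2$ and $\ln5$, and we do not know whether any constraint forces an error per row above $V(0)$. We also make no claim that the mechanisms of Section~\ref{sc:constr} can be computed efficiently.

\end{document}
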